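# Exact Cutoff Laws and Small-Core Certificates for Random Matching Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Centralized admissions markets tend to have small cores: few students have more than one stable partner. Existing explanations either restrict how preferences and priorities are correlated, or fix the colleges and pass to a limit. We determine what holds with neither restriction. We treat each admission cutoff as a conformal threshold whose score function was fitted on the calibration data, and compute the moments of the population mass beyond such thresholds. This gives an exact identity. For a Poisson number of students with an arbitrary type distribution, the college-optimal cutoffs have the same law as the cutoffs of the continuum market with independent Gamma capacities. We deduce that, with lists of length at most $L\ge2$ and capacities at least $q$, the worst-case share of students with several stable partners is $\Theta(\min\{1,\sqrt{L/q}\})$, however many colleges there are. The identity also gives exact admission probabilities under deferred acceptance, and certificates for priorities tuned on the applicants themselves.

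## 1 Introduction

A clearinghouse that promises a stable matching must choose among many, and the choice can favor either side. In practice it seldom matters: Roth and Peranson (1999) found that it affected about one applicant in a thousand in the medical residency match. This matters for incentives too, since a student with a single stable partner cannot gain by misreporting to a stable mechanism.

Two lines of work explain small cores. One allows many colleges but imposes a specific independence structure on preferences (Immorlica and Mahdian, 2005; Kojima and Pathak, 2009; Ashlagi et al., 2017). The other allows general preferences but fixes the colleges and takes a limit whose accuracy depends on the distribution (Azevedo and Leshno, 2016). This leaves an open problem: *when is the core small if preferences and priorities are arbitrarily correlated and the number of colleges is unrestricted?* The main obstacle is that the law of the admission cutoffs is unknown at finite capacities, where only approximations are available (Arnosti, 2022).

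We take our view of cutoffs, and the certificate argument of Section 5.2, from the analysis of learned conformal prediction by Sharma et al. (2023). They hold the empirical count beyond a threshold fixed and treat its population mass as the random quantity. They cancel its law against the likelihood, and then change measure to cover parameters fitted on the same data. A college's cutoff is such a threshold, and its fitted parameters are the cutoffs of all the other colleges.

**Contributions:**

1. We find the exact joint law of the college-optimal cutoffs, for all capacities and all type distributions with atomless scores (Theorem 1).
2. We bound the core without further distributional assumptions (Theorem 2) and prove a matching lower bound (Theorem 3). In the Poisson model, cores are small for every distribution if and only if lists are short compared with capacities.
3. We derive exact admission probabilities for deferred acceptance, and a PAC-Bayes certificate against over-enrollment in which the cutoffs use none of the KL budget (Section 5).

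## 2 Background: Stable Matching and Cutoffs

There are $m$ colleges with integer capacities $q_c\ge1$. A student's *type* $z$ consists of a strictly ordered list of acceptable colleges and a score $s_c(z)\in(0,1]$ at each college. A matching that respects lists and capacities is *stable* if no student prefers a college that has a free seat or holds a student with a lower score. Student-proposing deferred acceptance gives every student her best stable outcome, and the college-optimal stable matching gives her the worst (Roth and Sotomayor, 1990).

The *cutoff* of a college in a matching is its lowest admitted score if it is full, and $0$ otherwise. We write $\hat p$ for the cutoffs of the college-optimal matching.

Types are drawn independently from a distribution $\eta$. We assume only that each score has an atomless law, which lottery tie-breaking ensures. A student's list and scores may depend on one another in any way. We consider two models for the student set $S$:

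- **Poisson model:** the number of students is Poisson with mean $\lambda$.
- **Fixed-size model:** there are $n$ students, and $r:=n+1-\sum_cq_c\ge1$.

Given a vector $p$, type $z$ can *afford* $c$ if $s_c(z)\ge p_c$. Let $a_p(z)$ be her favorite affordable college on her list, or $\varnothing$ if there is none. Population demand is
$$D_c(p):=\eta\{z:a_p(z)=c\}.$$
A vector $p\in[0,1]^m$ *clears* the continuum market with capacities $x\in(0,\infty)^m$ if $D_c(p)\le x_c$ for all $c$, with equality when $p_c>0$. For almost every $x$ there is exactly one such vector (Lemma 4 and the proof of Theorem 1). We call it $\mathsf P(x)$.

Finally, we recall the calculation of Sharma et al. (2023). The population mass $b$ above the $k$-th largest of $n\ge2$ i.i.d. atomless scores has law $\mathrm{Beta}(k,n+1-k)$. Let $a=(k-1)/(n-1)$, and let $\mathrm{kl}$ denote the Bernoulli KL divergence. Then $e^{(n-1)\mathrm{kl}(a\|b)}$ is proportional to the reciprocal of the likelihood $b^{k-1}(1-b)^{n-k}$. It therefore cancels the Beta density and leaves a flat measure, so that
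$$\mathbb E\,e^{(n-1)\mathrm{kl}(a\|b)}=n\binom{n-1}{k-1}a^{k-1}(1-a)^{n-k}\le n.\tag{1}$$

## 3 Related Work

**Small cores.** Immorlica and Mahdian (2005) and Kojima and Pathak (2009) treat short lists formed by repeated independent draws from a popularity distribution. Ashlagi et al. (2017) treat unbalanced markets with independent uniform preferences. These results cover small capacities, where localized preferences can produce large cores (Rheingans-Yoo, 2024). Azevedo and Leshno (2016) prove convergence for a fixed set of colleges when the limit market has a unique stable matching. Azevedo and Budish (2019) obtain vanishing incentives to misreport for fixed finite type spaces. Kannan et al. (2015) allow arbitrary preferences, but use a noisy mechanism that is only approximately stable. We know of no earlier bound on the exact core that is uniform over both the type distribution and the number of colleges.

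**Laws of cutoffs.** Agarwal and Somaini (2018) prove asymptotic normality of cutoffs under regularity conditions. Abdulkadiroğlu et al. (2017) give large-market approximations to admission probabilities. Arnosti (2022) models the interest in each school as Poisson and obtains accurate approximations at small capacities. Theorem 1 replaces approximation by equality in law, and to our knowledge is new.

**Exact Beta and Gamma laws.** Tukey (1947) obtained Dirichlet masses for blocks cut from a sample one after another. In a market, the blocks determine one another simultaneously. Identifying a Beta law from its moments by adding sample points is a method of Campi and Garatti (2008); see also Calafiore (2026). Møller and Zuyev (1996) give related Gamma laws for Poisson processes. We also use two known facts about matchings: the rotation criterion for optimality (Irving and Leather, 1986), and the description of a student's options through the market without her (Gonczarowski et al., 2023). We prove the versions needed here.

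## 4 Distribution-Free Guarantees for Stable Matching

Fix a college $c$ and the cutoffs $\theta=p_{-c}$ of the others. Give a student the score $s_c$ if she lists $c$ and can afford nothing she prefers, and the score $0$ otherwise. When $c$ is full, its cutoff is the $q_c$-th largest of these scores. For fixed $\theta$ this is an ordinary conformal threshold. In a market, however, $\theta$ has $m-1$ coordinates and is computed from the same students. Our first result shows that this reuse costs nothing at the college-optimal matching.

**Theorem 1 (Exact Law of the Cutoffs).** *Let $\Gamma_c\sim\mathrm{Gamma}(q_c,1)$ be independent. In the Poisson model, put $X_c=\Gamma_c/\lambda$. In the fixed-size model, take a further independent $\Gamma_0\sim\mathrm{Gamma}(r,1)$ and put $X_c=\Gamma_c/(\Gamma_0+\dots+\Gamma_m)$. In both models,*
$$\hat p\ \overset{d}{=}\ \mathsf P(X).\tag{2}$$

All proofs are in Appendix A. The theorem moves the entire sampling noise from the students to the capacities, where its law does not depend on $\eta$. It includes one-to-one markets. The proof involves a cancellation resembling the one behind (1). We show that the law of the cutoffs, divided by the likelihood of the enrollment counts, is the same measure for every capacity vector. This determines all moments of population demand.

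Next, we bound the core. We add a student of a given type to $S$. In the Poisson model, this is exactly the market seen by a participant of that type. In the fixed-size model, $r$ becomes the excess of students over seats.

**Theorem 2 (Bound on the Core).** *Add a student of any fixed type $z$ to $S$. Let $c_1,\dots,c_\ell$ be her first $\ell$ choices, each with capacity at least $3$. Let $E_\ell$ be the event that she has more than one stable outcome and that her best one is among these choices.*

*(a) In the Poisson model,*
$$\mathbb P(E_\ell)\le\Big(\sum_{j=1}^\ell\frac1{q_{c_j}-2}\Big)^{1/2}.\tag{3}$$
*In the fixed-size model, (3) holds with the additional term $\ell/\sqrt{2\pi r}$.*

*(b) In the Poisson market $S$, with arbitrary capacities, the largest and smallest cutoffs of college $c$ over all stable matchings differ by at most $1/\sqrt{2\pi q_c}$ in expectation.*

Taking $\ell$ to be the length of her list bounds her probability of having several stable partners. Smaller values of $\ell$ are useful when lists are long but students usually obtain an early choice. Bound (3) involves only the capacities of the colleges she names. The rest of the market is unrestricted.

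## 5 Practical Implications

### 5.1 Admission probabilities under deferred acceptance

Although Theorem 1 concerns the college-optimal matching, it also determines a student's prospects under the student-proposing mechanism.

**Corollary 1.1 (Exact Admission Probabilities).** *In either model, add a student of type $z$ and run student-proposing deferred acceptance. She is assigned to $c$ with probability $\mathbb P(a_{\mathsf P(X)}(z)=c)$.*

Thus the continuum model gives exact finite-market rank distributions once it is averaged over Gamma or Dirichlet capacities.

### 5.2 Certifying tuned priorities via a KL budget

Suppose a designer tunes a scoring formula $s_c(z;\theta)$ on this year's applicants, then posts the college-optimal cutoffs as next year's admission thresholds. Assume that the scores are jointly measurable and atomless for each $\theta$. Let $d_c(\theta)$ be the population demand for $c$ at the posted cutoffs.

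**Corollary 1.2 (Certificate Against Over-Enrollment).** *Consider the fixed-size model with $n\ge2$, and fix a prior $\rho_0$ on $\theta$. With probability at least $1-\delta$, every posterior $\rho$ and every college $c$ satisfy*
$$(n-1)\,\mathbb E_{\theta\sim\rho}\,d_c(\theta)\le q_c+\sqrt{2q_c\kappa}+2\kappa,\qquad \kappa:=\mathrm{KL}(\rho\|\rho_0)+\log\frac{mn}{\delta}.$$

Capacities of order $\kappa/\varepsilon^2$ therefore keep expected relative over-enrollment below $\varepsilon$. For comparison, the uniform convergence analysis of posted prices by Hsu et al. (2016) requires supplies that grow polynomially with the number of goods.

## 6 Tightness of the Core Bound

Let $\Delta(L,q)$ be the supremum of
$$\lambda^{-1}\,\mathbb E\,\#\{\text{students with more than one stable outcome}\}$$
over all Poisson markets with lists of length at most $L$ and capacities at least $q$. The supremum ranges over $m$, $\lambda$ and $\eta$ as well.

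**Theorem 3 (Worst-Case Size of the Core).** *There is an absolute constant $c_0>0$ such that, for all $L\ge2$ and $q\ge1$,*
$$c_0\min\{1,\sqrt{L/q}\}\ \le\ \Delta(L,q)\ \le\ \min\{1,\sqrt{3L/q}\}.$$

The lower bound places $m\le L$ colleges on a circle, with students preferring the colleges that score them lowest. When the market is exactly balanced, the whole assignment can rotate. We add about $\sqrt{mq}$ students who apply to only one college. They absorb the random imbalance, and about $\sqrt{mq}$ rotation steps remain possible between two of their consecutive scores.

## 7 Conclusion

Viewing cutoffs as learned conformal thresholds gives their exact law in a finite market. That law determines the worst-case size of the core under arbitrary correlation, up to an absolute constant.

**Limitations.** Different students must be independent, and the fixed-size results require at least as many students as seats. Bound (3) is uninformative for one-to-one markets. Theorem 3 shows that this is unavoidable without assumptions such as those in earlier work.

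**Future work.** Two natural questions are the joint law of the student-optimal cutoffs, and whether an analogue of (2) holds when agents demand bundles.

## A Proofs

### A.1 Deterministic lemmas

We first pad the market so that every college fills. For each $c$, add dummy students who list only $c$ and whose scores there form a negative sequence tending to $-\infty$. In this subsection, $S$ includes the dummies. Students who list the same college, including any added student, have distinct scores there. In our models this holds almost surely.

For $p\in\mathbb R^m$, let $N_c(p)$ be the number of students with $a_p(z)=c$. This number is finite. Vector inequalities are coordinatewise, and $e_c$ is the $c$-th unit vector.

The stable matchings of the real students are exactly the restrictions of the assignments $a_p$ with $N(p)=q$. Indeed, given a stable matching, fill its free seats with the best dummies and let $p_c$ be the lowest score at $c$. Conversely, suppose $N(p)=q$ and a real student prefers $c$ to her outcome. Then $p_c>s_c>0$, so $c$ is filled by real students with higher scores.

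**Lemma 1 (Comparison).** *Let $A=\{c:p'_c>p_c\}$. If $a_{p'}(z)\in A$, then $a_p(z)\in A$.*

*Proof.* The college $a_{p'}(z)$ is affordable at $p$, so $a_p(z)$ is at least as good. If $a_p(z)\notin A$, it is strictly better and also affordable at $p'$, a contradiction. ∎

Call $p$ *tight* if $N(p)=q$ and each college $c$ holds a student with score exactly $p_c$. She is its *marginal* student. Let $\pi(c)$ be her best affordable listed college other than $c$, or $\varnothing$ if there is none.

**Lemma 2 (Greatest Cutoffs).** *The set $\mathcal F=\{p:N(p)\ge q\}$ has a greatest element $\tau(S,q)$, which is tight. A tight vector equals $\tau(S,q)$ if and only if its map $\pi$ has no cycle.*

*Proof.* Very negative vectors belong to $\mathcal F$. Raising the other cutoffs cannot lower $N_c$, so $\mathcal F$ is closed under coordinatewise maxima.

For $p\in\mathcal F$, define $p^\uparrow\ge p$ by raising each $p_c$ to the $q_c$-th highest score among the students at $c$. Those top students stay, so $p^\uparrow\in\mathcal F$. Fix $p^0\in\mathcal F$. There are finitely many vectors $(p\vee p^0)^\uparrow$, and their maximum is the greatest element $\tau$. Since $\tau=\tau^\uparrow$ and scores are distinct, $\tau$ is tight.

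Now let $p$ be tight. If $\pi$ has a cycle, raise the cutoffs on it slightly. The marginal student of each $c$ on the cycle moves to $\pi(c)$, where her score strictly exceeds the old cutoff. Nobody else moves, so the counts are unchanged and $p\ne\tau$.

Conversely, suppose $p\neq\tau$, so that $A=\{c:\tau_c>p_c\}$ is nonempty. Both vectors assign $\sum_{c\in A}q_c$ students to $A$. By Lemma 1, these are the same students. Hence the marginal student of $c\in A$ at $p$ is assigned at $\tau$ to some $d\in A\setminus\{c\}$. She likes $\pi(c)$ at least as much as $d$. If $\pi(c)\notin A$, she could still afford it at $\tau$ and would not choose $d$. Thus $\pi(A)\subseteq A$, and $\pi$ has a cycle. ∎

It follows that $\tau(S,q)$ is nonincreasing in $q$ and gives every student her worst stable outcome. In particular, $\hat p=\tau^+$, the coordinatewise positive part.

**Lemma 3 (Adding a Student).** *Let $z\notin S$.*

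*(a) We have $a_{\tau(S,q)}(z)=c$ if and only if $z$ is a non-marginal student of $c$ at $\tau(S+z,q+e_c)$. In that case the two cutoff vectors are equal.*

*(b) If $z$ is a real student, her best stable outcome in $(S+z,q)$ is $a_{\tau(S,q)}(z)$.*

*Proof.* (a) Adding or removing a non-marginal student of $c$, together with one seat at $c$, preserves tightness and leaves $\pi$ unchanged. Apply Lemma 2 in each direction.

(b) Write $\tau=\tau(S,q)$. Suppose $p$ has counts $q$ in $S+z$ and assigns $z$ to a college she cannot afford at $\tau$. That college lies in $A=\{d:\tau_d>p_d\}$. By Lemma 1, $p$ assigns at least $\sum_{d\in A}q_d$ students of $S$ to $A$, leaving no room for $z$. So no stable outcome is better than $c:=a_\tau(z)$.

If $c=\varnothing$, we are done. Otherwise, start from $\tau$ in $S+z$, where $c$ has one student too many. Repeatedly raise the cutoff of the overfull college just past its lowest student. She either makes another college overfull, or becomes unmatched and the process stops. The process is finite, because a removed dummy becomes unmatched and each real student is removed at most $m$ times.

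The first student removed is not $z$, since $s_c(z)>\tau_c$. Suppose $z$ were about to be removed at a later step. At that moment $S$ alone has counts $q$, while the cutoff of $c$ exceeds $\tau_c$. This contradicts the maximality of $\tau$. Hence the process ends in a stable matching with $z$ at $c$. ∎

**Lemma 4 (Generic Uniqueness).** *For Lebesgue-almost every $x$, at most one vector clears the continuum market.*

*Proof.* Suppose $p$ clears $x$ and $p'$ clears $x+t\mathbf 1$ with $t>0$. If $A=\{c:p'_c>p_c\}$ were nonempty, Lemma 1 would give
$$\sum_{c\in A}(x_c+t)=\sum_{c\in A}D_c(p')\le\sum_{c\in A}D_c(p)\le\sum_{c\in A}x_c.$$
Thus $p'\le p$. Along any line parallel to $\mathbf 1$, the intervals spanned by the clearing values of $p_c$ therefore have disjoint interiors. Only countably many are nondegenerate.

Atomless scores make $D$ continuous, so the set of clearing pairs $(x,p)$ is closed and the endpoints of these intervals are measurable in $x$. Fubini's theorem finishes the proof. ∎

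### A.2 The law of the cutoffs

In the Poisson model, let the dummy scores at each college form an independent unit-rate Poisson process on $(-\infty,0)$. The padded student set is then a Poisson process. Its intensity measure $\mu$ satisfies
$$M_c(p):=\mu\{z:a_p(z)=c\}=\lambda D_c(p^+)+\max\{-p_c,0\}.$$
Write $\tau(q)=\tau(S,q)$.

**Lemma 5 (Change of Measure).** *For every measurable $f\ge0$,*
$$\mathbb E f(\tau(q+e_c))=\mathbb E\Big[\frac{M_c(\tau(q))}{q_c}\,f(\tau(q))\Big].\tag{4}$$

*Proof.* The Mecke formula (Last and Penrose, 2017, Theorem 4.1) states that, for measurable $h\ge0$,
$$\mathbb E\sum_{z\in S}h(z,S)=\int\mathbb E\,h(z,S+z)\,\mu(dz).$$
Let $h(z,S)$ equal $f(\tau(S,q+e_c))$ if $z$ is a non-marginal student of $c$ at these cutoffs, and $0$ otherwise. Exactly $q_c$ students qualify, so the left side is $q_c\,\mathbb Ef(\tau(q+e_c))$. By Lemma 3(a),
$$h(z,S+z)=\mathbf 1\{a_{\tau(q)}(z)=c\}\,f(\tau(q)).$$
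Integrating over $z$ gives (4). ∎

The factor $M_c/q_c$ is the ratio of the Poisson likelihoods $\prod_d e^{-M_d}M_d^{q_d-1}/(q_d-1)!$ at $q+e_c$ and at $q$. This is the cancellation described in Section 4.

*Proof of Theorem 1.* **Poisson model.** Iterating (4) gives, for all nonnegative integers $k_1,\dots,k_m$,
$$\mathbb E\prod_cM_c(\tau(q))^{k_c}=\prod_cq_c(q_c+1)\cdots(q_c+k_c-1).$$
These are the mixed moments of $(\Gamma_1,\dots,\Gamma_m)$. They determine its law, since its moment generating function is finite near zero. Hence $M(\tau(q))/\lambda$ has the law of $X$.

By the formula for $M$, the vector $\hat p=\tau(q)^+$ clears the continuum market with capacities $M(\tau(q))/\lambda$. These capacities have a positive density on $(0,\infty)^m$, so clearing vectors exist almost everywhere. Lemma 4 now gives $\hat p=\mathsf P(M(\tau(q))/\lambda)$ almost surely.

**Fixed-size model.** Let $f$ be bounded and measurable, and write $|x_A|=\sum_{c\in A}x_c$. For a set $F$ of colleges, let $p^F(x_F)$ solve $D_F(p)=x_F$ with $p$ positive on $F$ and zero elsewhere, when such a solution exists. It is unique for almost every $x_F$. Otherwise Lemma 4 would fail on a set of positive measure, obtained by taking the remaining capacities above $1$. Thus, almost everywhere,
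$$f(\mathsf P(x))=\sum_{F:\ p^F\text{ exists}}f(p^F)\prod_{c\notin F}\big(1-\mathbf 1\{x_c<D_c(p^F)\}\big).$$

Expand the products. Since total demand is at most $1$, this writes $f\circ\mathsf P$ as a finite sum of bounded functions $g(x_A)$ that vanish unless $|x_A|\le1$. For each such function,
$$\begin{aligned}
e^\lambda\,\mathbb E\,g(\Gamma_A/\lambda)
&=\int g(x_A)\,\lambda^{|q_A|}e^{\lambda(1-|x_A|)}\prod_{c\in A}\frac{x_c^{q_c-1}}{(q_c-1)!}\,dx_A\\
&=\sum_{n\ge|q_A|}\frac{\lambda^n}{n!}\int g(x_A)\,\frac{n!\,(1-|x_A|)^{n-|q_A|}}{(n-|q_A|)!}\prod_{c\in A}\frac{x_c^{q_c-1}}{(q_c-1)!}\,dx_A .
\end{aligned}$$
For $n\ge\sum_cq_c$, the last integral is $\mathbb E\,g(X_A)$ for the Dirichlet vector $X$ of the fixed-size model.

By the Poisson case, the left sides sum to $\sum_n(\lambda^n/n!)\,\mathbb E_nf(\hat p)$, where $\mathbb E_n$ refers to $n$ students. Comparing coefficients of $\lambda^n$ proves (2). ∎

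*Proof of Corollary 1.1.* Combine Lemma 3(b) with Theorem 1. ∎

*Proof of Corollary 1.2.* Put $a=(q_c-1)/(n-1)$ and $\psi(b)=(n-1)\,\mathrm{kl}(a\|b)\,\mathbf 1\{b\ge a\}$. This function is convex and nondecreasing. Since $D_c(\mathsf P(X))\le X_c$ and $X_c\sim\mathrm{Beta}(q_c,n+1-q_c)$, Theorem 1 and (1) give $\mathbb E\,e^{\psi(d_c(\theta))}\le n$ for each fixed $\theta$.

By Markov's inequality and a union bound, with probability at least $1-\delta$ we have $\mathbb E_{\rho_0}e^{\psi(d_c(\theta))}\le mn/\delta$ for all $c$. The Donsker–Varadhan inequality $\mathbb E_\rho h\le\mathrm{KL}(\rho\|\rho_0)+\log\mathbb E_{\rho_0}e^h$ and Jensen's inequality then give $\psi(\mathbb E_\rho d_c)\le\kappa$. Finally, use $\mathrm{kl}(a\|b)\ge(b-a)^2/(2b)$ for $b\ge a$ and solve for $b$. ∎

### A.3 The size of the core

We use the following identity for $G_k\sim\mathrm{Gamma}(k,1)$, together with Stirling's bound:
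$$\mathbb E(1-G_k/k)_+=\mathbb P(G_k\le k)-\mathbb P(G_{k+1}\le k)=\frac{e^{-k}k^k}{k!}\le\frac1{\sqrt{2\pi k}}.\tag{5}$$

*Proof of Theorem 2.* (a) Let $R(q)$ be the position of $a_{\tau(S,q)}(z)$ on the list of $z$, with $R(q)=\infty$ for $\varnothing$. By Lemma 3(b), this is the rank of her best stable outcome. Monotonicity of $\tau$ gives $R(q-e_c)\ge R(q)$.

Suppose $R(q)=R(q-e_{c_j})=j$. Lemma 3(a), applied with capacities $q-e_{c_j}$, shows that $\tau(S+z,q)$ assigns her to $c_j$. Her best and worst stable outcomes then coincide. Consequently,
$$\mathbb P(E_\ell)\le\sum_{j\le\ell}\mathbb P\big(R(q)\le j<R(q-e_{c_j})\big)=\sum_{j\le\ell}\Big[\mathbb P(R(q)\le j)-\mathbb P(R(q-e_{c_j})\le j)\Big].\tag{6}$$

Each probability on the right involves a single capacity vector, so Theorem 1 applies to it. Let $R$ be the rank of $a_{\mathsf P(X)}(z)$, and put
$$\xi_j=1-\frac{q_{c_j}-1}{\Gamma_{c_j}}.$$
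The $\xi_j$ are independent, with mean zero and variance $1/(q_{c_j}-2)$. Weighting by $1-\xi_j$ lowers the shape parameter of $\Gamma_{c_j}$ by one. In the Poisson model, the right side of (6) therefore equals $\mathbb E\sum_{R\le j\le\ell}\xi_j$.

The index $R$ depends on the $\xi_j$, so we maximize over it. Define $W_0=0$ and $W_j=(W_{j-1}+\xi_j)_+$. Then $W_\ell$ is the largest of the sums $\sum_{i\le j\le\ell}\xi_j$, including the empty sum. Independence gives $\mathbb EW_j^2\le\mathbb EW_{j-1}^2+\mathbb E\xi_j^2$. Hence
$$\mathbb P(E_\ell)\le\mathbb EW_\ell\le\Big(\sum_{j\le\ell}\mathbb E\xi_j^2\Big)^{1/2},$$
which is (3).

In the fixed-size model, removing a seat also raises $r$ by one, so the weight is $(1-\xi_j)\Gamma_0/r$. The right side of (6) becomes
$$\mathbb E\sum_{R\le j\le\ell}\Big(1-\frac{\Gamma_0}r+\frac{\Gamma_0}r\,\xi_j\Big)\le\ell\,\mathbb E\Big(1-\frac{\Gamma_0}r\Big)_++\mathbb EW_\ell,$$
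because $\Gamma_0$ is independent of $W_\ell$. Apply (5).

(b) Let $p$ be any vector with $N(p)=q$ in the padded market, and let $A=\{d:\tau_d(q+e_c)>p_d\}$. Lemma 1 gives $\sum_{d\in A}(q+e_c)_d\le\sum_{d\in A}q_d$, so $c\notin A$. Every stable cutoff of $c$ thus lies between $\tau_c(q+e_c)^+$ and $\tau_c(q)^+$. By (4), the expected length of this interval is
$$\mathbb E\big[\tau_c(q)^+\big(1-M_c(\tau(q))/q_c\big)\big]\le\mathbb E(1-\Gamma_c/q_c)_+.$$
Apply (5) again. ∎

*Proof of Theorem 3.* The upper bound is trivial for $q\le2$. For $q\ge3$, integrate (3) over $z$ using the Mecke formula, and note that $1/(q-2)\le3/q$.

**The circle market.** Take $m\ge2$ colleges $0,\dots,m-1$, each of capacity $q$. We use scores in $[0,m)$, which can be divided by $m$. *Regular* students form a Poisson process of rate $q$ on the circle $\mathbb R/m\mathbb Z$. A student at $\phi$ has score $(\phi-c)\bmod m$ at college $c$, and lists all colleges in increasing order of her score.

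Let $(b_c)_{c\in\mathbb Z}$ be increasing, with $b_{c+m}=b_c+m$, and suppose
$$p_c:=b_c-c\in[0,m-1]\quad\text{for all }c.\tag{7}$$
Then $p$ assigns the regular students in $[b_c,b_{c+1})$ to $c\bmod m$. Indeed, such a student has score $\phi-c\in[p_c,m)$ there. The colleges she prefers are $d\bmod m$ with $c<d\le\phi$, and her score at each is $\phi-d<b_d-d=p_d$.

Let $K$ be a sufficiently large absolute constant.

**Case $q<2K$.** Take $m=2$. With probability bounded below in terms of $K$, each of $[0,1)$ and $[1,2)$ contains exactly $q$ students. Then $b_c=c$ and $b_c=c+1$ give stable matchings that differ for every student.

**Case $q\ge2K$.** Take $m=\min\{L,\lfloor q/K\rfloor\}$ and $\sigma=\sqrt{mq}$, so that $2\sqrt K\le\sigma\le q/\sqrt K$. Add a Poisson number of *special* students, with mean $2\sigma$. They list only college $0$, with scores uniform on $I=[(m-1)/3,\,2(m-1)/3]$. Let $T$ be the number of regular students, and put $k=mq-T$ and $w=\lceil\sigma/24\rceil$. For large $K$, the following three events hold together with probability at least an absolute constant.

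1. We have $1\le k\le\sigma$. By the central limit theorem, this has probability at least $1/4$.

2. There is an interval $J\subseteq I$ of length $m/(12\sigma)$ with exactly $k$ special scores above each of its points. To see this, condition on $T$ satisfying the first event. With probability close to one, the $k$-th highest special score lies in the upper three quarters of $I$. Special scores have rate at most $12\sigma/m$, so the interval of the stated length just below that score is empty with probability at least $e^{-1}$. Take this interval as $J$.

3. The interval $J$ contains at least $w+1$ regular students, and every arc of length $x$ contains within $5\sigma$ of $qx$ of them. Given $T$ and the special scores, the regular positions are i.i.d. uniform. The count in $J$ is binomial with mean at least $(\sigma-1)/12$, so the first claim has probability close to one. The second follows from $|T-mq|\le\sigma$ and the Dvoretzky–Kiefer–Wolfowitz inequality $\mathbb P(\|F_T-F\|_\infty>2/\sqrt T)\le2e^{-8}$ for the empirical distribution function $F_T$ (Massart, 1990).

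On these events, choose any regular position $b_0\in J$. For $1\le c\le m$, let $b_c$ be the lifted regular position for which $[b_0,b_c)$ contains $cq-k$ students. Then $b_m=b_0+m$, and
$$|p_c-p_0|\le6\sigma/q\le1/3.$$
Since $p_0\in I$, condition (7) holds. College $0$ receives $q-k$ regular students and $k$ special students, and every other college receives $q$ regular students. The matching is therefore stable.

Make this choice twice, with values of $b_0$ that are $w$ regular positions apart. Every boundary moves by $w$ positions. Since $w\le q-k$, the two matchings differ for $mw$ students. The mean number of students is $mq+2\sigma\le2mq$, so $\Delta(L,q)$ is at least a constant times $\sigma/q=\sqrt{m/q}$. Finally, $m\ge\min\{L,q/(2K)\}$ gives the claim. ∎
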